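# The average speed of relaxation methods for strictly convex separable costs and linear constraints

Claude

*Autonomous unpublished manuscript*

The dual relaxation method of Tseng and Bertsekas minimizes a strictly convex separable cost $\sum_j f_j(x_j)$, with real valued conjugate, subject to $Ex=b$. We ask how fast it is for a typical $b$ when the order of relaxation is essentially cyclic. For bounded starting prices, we bound the number of iterations needed to reach residual $\varepsilon$, averaged over a compact set of strictly feasible $b$, in terms of explicit double integrals of the marginal costs. No smoothness, strong convexity or error bound is assumed. The average is $O(\log(1/\varepsilon))$ if each $1/f_j''$ is integrable on bounded sets. If each $f_j''$ is merely positive almost everywhere, the prices and primal vectors converge geometrically for almost every feasible $b$. Both conditions are also necessary for a real valued cost whose variable occurs in two or more constraints, when $E$ has full row rank and the other costs are quadratic.

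*Key words:* Gauss–Seidel relaxation, strict convexity, average case complexity, linear convergence.

## 1. Introduction

This paper concerns the family of problems

$$\text{minimize}\quad f(x)=\sum_{j=1}^m f_j(x_j)\qquad\text{subject to}\quad Ex=b,\tag{1}$$

in which the cost and the $n\times m$ matrix $E$ are fixed and $b$ varies. The matrix has entries $e_{ij}$ and columns $E_j$, and none of its rows or columns is zero. Our standing assumptions are essentially those of Tseng and Bertsekas [13].

**Assumption A.** Each $f_j:\mathbb R\to(-\infty,\infty]$ is lower semicontinuous and strictly convex, and the set where it is finite has a nonempty interior $D_j$.

**Assumption B.** Each conjugate $g_j(t)=\sup_y\{ty-f_j(y)\}$ is finite for all $t$.

The derivative $h_j=g_j'$ is then continuous and nondecreasing, and

$$y=h_j(t)\iff f_j^-(y)\le t\le f_j^+(y),\tag{2}$$

where $f_j^\pm$ are the one-sided derivatives [9]. We write $f_j'$ for $f_j^+$. Its derivative $f_j''$ exists almost everywhere in $D_j$.

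The dual problem is to minimize over all price vectors $p\in\mathbb R^n$ the function

$$q(p)=G(p)-b^{\mathrm T}p,\qquad G(p)=\sum_j g_j(E_j^{\mathrm T}p).$$

A price vector determines a primal vector $x(p)$ and a residual $d(p)$ by

$$x_j(p)=h_j(E_j^{\mathrm T}p),\qquad d(p)=\nabla q(p)=Ex(p)-b.$$

Let $V$ be the column space of $E$. Let $\Omega$ be the interior, relative to $V$, of the set of feasible $b$. Volumes and integrals over $b$ refer to Lebesgue measure on $V$, so almost every feasible $b$ lies in $\Omega$.

It is proved in [13] that Gauss–Seidel relaxation of the prices solves (1). No rate is given there, and the assumptions seem too weak to provide one, since $q$ can be nearly flat in some directions and nearly kinked in others. We ask what these assumptions imply for a *typical* right hand side.

Call column $j$ *coupling* if it has at least two nonzero entries. For a bounded interval $I\subset D_j$ define

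$$W_j(\varepsilon,I)=\iint_{\substack{y,y'\in I\\ y'-y\ge\varepsilon}}\frac{dy\,dy'}{f_j'(y')-f_j'(y)}.\tag{3}$$

Strict convexity is exactly what makes these integrals finite. Our main result, Proposition 1, concerns essentially cyclic orders and bounded starting prices. It shows that the number of iterations needed to reach residual $\varepsilon$, averaged over a compact subset of $\Omega$, is at most a constant times

$$\log(1/\varepsilon)+\sum_{j\text{ coupling}}W_j(\kappa\varepsilon,I_j),$$

for suitable $\kappa>0$ and bounded intervals $I_j$. The average is therefore logarithmic for every strongly convex cost, whatever its kinks. For the costs $|y|^\gamma$ the bound has order $\log(1/\varepsilon)$, $\log^2(1/\varepsilon)$ or $\varepsilon^{3-\gamma}$ according as $1<\gamma<3$, $\gamma=3$ or $\gamma>3$.

Proposition 2 gives geometric convergence for almost every $b$ when all $f_j''$ are positive almost everywhere. Proposition 3 shows, for every cost function, that (3) is a lower bound on a problem with two constraints. Proposition 4 establishes the necessity statements of the abstract.

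Earlier rate results treat one problem at a time and require more of the cost. Luo and Tseng [5, 6] obtain linear convergence under assumptions that bound the curvature of the conjugate above and below near the solution. Kostic and Salzo [4] obtain linear rates for Bregman projections under second order assumptions. Necoara and Fercoq [7] treat strongly convex costs under error bound conditions, and Peyré [8] gives sublinear rates under Pinsker type inequalities. Kiwiel [3] extends the convergence theorem of [13] to more general orders of relaxation.

Generic quadratic growth follows from Alexandrov's theorem [1]; see [2] for the semialgebraic theory. When $\nabla q$ is Lipschitz, this and known arguments already give geometric convergence for almost every $b$. Proposition 2 replaces the Lipschitz condition by a sharp one. Proposition 1 cannot be obtained by integrating such pointwise rates, even for piecewise quadratic costs, as an example below shows. Averaging over the data is in the spirit of smoothed analysis [11], but we study only the dependence on $\varepsilon$ and do not claim that our constants are polynomial in the dimensions. We know of no earlier average case bound for this method under Assumptions A and B alone.

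## 2. Algorithm description

Fix $\delta\in(0,1)$. The method of [13] repeats the following step, which can always be carried out when $b$ is feasible.

**Relaxation Iteration.** Select a row $i$ and let $\beta=d_i(p)$. If $\beta=0$, keep $p$. Otherwise move $p_i$ in the direction of $-\beta$ to any point at which $0\le d_i(p)/\beta\le\delta$.

The step is *exact* if it ends with $d_i(p)=0$. We fix an integer $T\ge n$ and impose the following throughout.

**Assumption C.** Any $T$ consecutive iterations select every row.

A *run* is a sequence $p^0,p^1,\dots$ generated in this way, and a *sweep* is a block of $T$ consecutive iterations. We write $x^r=x(p^r)$ and $d^r=d(p^r)$. By [13, Proposition 1], applied after a translation of $x$, every run for a feasible $b$ satisfies

$$x^r\to x^*,\qquad q(p^r)\to\inf q,\tag{4}$$

where $x^*$ is the solution of (1).

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Given a compact set $P$ of starting prices, let

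$$N(\varepsilon,b)=\sup_{\text{runs with }p^0\in P}\ \min\{r:\|d^r\|\le\varepsilon\}.$$

Thus the start, the order and the line searches may all be chosen adversely after $b$ is known. The set $\{b\in\Omega:N(\varepsilon,b)>r\}$ is the projection of a $\sigma$-compact set of finite runs, so $N(\varepsilon,\cdot)$ is measurable.

Let $\pi_U$ denote orthogonal projection on a subspace $U$, and put $\pi=\pi_V$. The functions $q$, $x$ and $d$ depend on $p$ only through $\pi p$. The optimal cost $v(b)$ of (1) is convex and continuous on $\Omega$, and its conjugate on $V$ is $G$.

Let $K\subset\Omega$ be compact. For small $\alpha>0$, Fenchel's inequality at the point $b+\alpha\,\pi p/|\pi p|$ gives $q(p)\ge\alpha|\pi p|-\text{const}$, uniformly for $b\in K$. Since $q$ does not increase along a step, there is an $R$ such that

$$|\pi p|\le R\quad\text{along all steps of all runs with }p^0\in P,\ b\in K.\tag{5}$$

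The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\varepsilon$ or on the run.

## 3. Rate of convergence analysis

The argument goes as follows. A sweep that fails to shrink the residual must move some coupling variable $x_j$ by an amount comparable to the residual. In doing so it crosses hyperplanes $E_j^{\mathrm T}p=\text{const}$. Each crossing lowers $q$ by a definite amount, so many crossings of one hyperplane require a large piece of that hyperplane on which the residual is small. We show that such pieces are small on average over $b$, whatever the costs.

The first lemma records the sign argument used in [13].

**Lemma 1.** *There is an $L\ge1$, depending only on $E$, with the following property. If a step on row $i$ leads from $p$ to $p^+$, and $p'$ lies on the segment between them, then*

$$\|d(p')-d(p)\|\le L|d_i(p)|,\tag{6}$$

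$$|d_i(p')|\ge|e_{ij}|\,|x_j(p^+)-x_j(p')|\quad\text{for all }j.\tag{7}$$

**Proof.** Along the segment all the terms $e_{ij}x_j$ move monotonically in the same direction, and $d_i$ moves toward zero without changing sign. This gives (7) and

$$\sum_j|e_{ij}|\,|x_j(p')-x_j(p)|\le|d_i(p)|.$$

Variables with $e_{ij}=0$ do not move. Hence (6) holds with $L$ the largest ratio of the moduli of two nonzero entries of $E$. □

The next lemma is a nonlinear form of the boundedness of scaled projections; compare Stewart [12].

**Lemma 2.** *For each subspace $U\subset V$ there is a $C$, depending only on $E$ and $U$, such that*

$$|x(p)-x(p')|\le C\,|\pi_U(\nabla G(p)-\nabla G(p'))|\quad\text{whenever }p-p'\in U.$$

**Proof.** The vectors $E^{\mathrm T}u$, $u\in U$, have finitely many sign patterns in $\{-,0,+\}^m$. For each pattern fix a representative $u$ for which every nonzero $E_j^{\mathrm T}u$ has modulus at least one. Take the representative of the pattern of $E^{\mathrm T}(p-p')$. By monotonicity of $h_j$, each nonzero difference $x_j(p)-x_j(p')$ has the sign of $E_j^{\mathrm T}u$. Therefore

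$$\sum_j|x_j(p)-x_j(p')|\le u^{\mathrm T}E(x(p)-x(p'))=u^{\mathrm T}(\nabla G(p)-\nabla G(p')).\qquad\square$$

Taking $U=V$ shows that $|x^r-x^*|\le C|d^r|$ for $b\in\Omega$. The residual thus measures the primal error as well.

**Lemma 3.** *Let $K\subset V$ be compact. For a column $j$, a scalar $\theta$ and $R,\rho>0$, put*

$$S(b)=\{p\in V:\ E_j^{\mathrm T}p=\theta,\ |p|\le R,\ |\nabla G(p)-b|\le\rho\}.$$

*There is a $C$, depending only on $E$ and $K$, such that*

$$\operatorname{vol}\{b\in K:S(b)\ne\emptyset\}\le C\rho,\qquad\int_K\operatorname{diam}S(b)\,db\le CR\rho^2,$$

*where the empty set has diameter zero.*

**Proof.** Let $U=V\cap E_j^\perp$ and write $b=a+\lambda E_j/|E_j|$ with $a\in U$. Suppose that $p\in S(b)$ and $p'\in S(b')$, where $b$ and $b'$ have the same component $a$. Then $p-p'\in U$ and

$$|\pi_U(\nabla G(p)-\nabla G(p'))|\le2\rho.$$

Lemma 2 gives $|\nabla G(p)-\nabla G(p')|\le C\rho$, and so $|b-b'|\le C\rho$. Thus for each $a$ the values of $\lambda$ with $S(b)\neq\emptyset$ lie in an interval of length $C\rho$. This proves the first estimate.

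For the second we may assume $k=\dim U\ge1$. We use a standard second difference estimate. Let $\bar p=\theta E_j/|E_j|^2$ and

$$\psi(a)=\max\{a^{\mathrm T}u-G(\bar p+u):u\in U,\ |u|\le R\}.$$

This function is convex and $R$-Lipschitz on $U$. If $\bar p+u\in S(b)$, then $u$ attains the maximum at the argument $\pi_U\nabla G(\bar p+u)$. Hence $u\in\partial\psi(a+z)$ for some $z\in U$ with $|z|\le\rho$.

Choose orthogonal vectors $z_1,\dots,z_k\in U$ of length $2\sqrt k\rho$ and set

$$\Lambda(a)=\sum_{l=1}^k[\psi(a+z_l)+\psi(a-z_l)-2\psi(a)].$$

Fix $u_0\in\partial\psi(a)$. The function $\chi(z)=\psi(a+z)-\psi(a)-u_0^{\mathrm T}z$ is convex and nonnegative. It is at most $\Lambda(a)$ on the convex hull of the points $\pm z_l$, which contains the ball of radius $2\rho$. Its subgradients on the ball of radius $\rho$ therefore have norm at most $\Lambda(a)/\rho$. It follows that

$$\operatorname{diam}S(b)\le2\Lambda(a)/\rho.$$

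For a convex $R$-Lipschitz function $\varphi$ on the line, the measure $\varphi''$ has mass at most $2R$, so

$$\int[\varphi(t+s)+\varphi(t-s)-2\varphi(t)]\,dt\le2Rs^2.$$

By Fubini's theorem the integral of $\Lambda$ over $\pi_UK$ is at most $CR\rho^2$. Integration in $\lambda$ contributes a factor $C\rho$, which cancels the factor $1/\rho$ in the bound on the diameter. □

We can now prove the main result.

**Proposition 1.** *Under Assumptions A, B and C, let $K\subset\Omega$ and $P\subset\mathbb R^n$ be compact. There are constants $C,\kappa>0$ and bounded intervals $I_j\subset D_j$ such that, for $0<\varepsilon\le1/2$,*

$$\int_KN(\varepsilon,b)\,db\le C\Big[\log(1/\varepsilon)+\sum_{j\text{ coupling}}W_j(\kappa\varepsilon,I_j)\Big].\tag{8}$$

**Proof.** Take $R$ from (5) and let $I_j$ be the interior of $h_j([-R|E_j|,R|E_j|])$. By (5), the residuals of all the runs in question are uniformly bounded.

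Divide a run into successive sweeps and let $\rho_\nu=\|d^{\nu T}\|$. By (6),

$$\|d\|\le(1+L)^T\rho_\nu\quad\text{throughout sweep }\nu.\tag{9}$$

Put $\eta=(1-\delta)/(2T\max_i\sum_j|e_{ij}|)$. Call sweep $\nu$ *active* if one of its steps changes a coupling variable by at least $\eta\rho_\nu$.

A step on row $i$ multiplies $|d_i|$ by at most $\delta$. A step on another row affects $d_i$ only through coupling variables. A sweep that is not active therefore satisfies

$$\rho_{\nu+1}\le\delta\rho_\nu+\tfrac12(1-\delta)\rho_\nu=\tfrac12(1+\delta)\rho_\nu.$$

Together with (9), this shows that the run reaches $\|d\|\le\varepsilon$ within

$$C[\log(1/\varepsilon)+A]\tag{10}$$

iterations, where $A$ is the number of active sweeps with $\rho_\nu>\varepsilon$.

Group these sweeps according to the integer $k\ge0$ for which $2^k\varepsilon<\rho_\nu\le2^{k+1}\varepsilon$. There are at most $C\log(1/\varepsilon)$ groups. Fix one and set $\sigma=\eta2^k\varepsilon/4$. Each sweep in the group contains a step that changes some coupling variable $x_j$ by at least $4\sigma$. Along that step $|d|\le C_1\sigma$, where $C_1=8\sqrt n(1+L)^T/\eta$. Call any step with these two properties a *$(j,\sigma)$-step*.

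Say that such a step *covers* $y$ if the interval traversed by $x_j$ contains $[y-\sigma,y+2\sigma]$. Each $(j,\sigma)$-step covers a set of length at least $\sigma$, contained in $Y=\{y:y,\,y+\sigma\in I_j\}$.

Fix $y\in Y$ and let

$$\Delta(y)=f_j'(y+\sigma)-f_j'(y).$$

Consider a step on row $i$ that covers $y$. By (2), the quantity $E_j^{\mathrm T}p$ traverses the whole interval $[f_j'(y),f_j'(y+\sigma)]$. While it does so, $p_i$ moves by $\Delta(y)/|e_{ij}|$, and $x_j$ stays at distance at least $\sigma$ from its final value. The function $q$ falls at the rate $|d_i|$, so by (7) the step lowers $q$ by at least $\sigma\Delta(y)$.

Let $S_y(b)$ be the set of Lemma 3 for $\theta=f_j'(y)$ and $\rho=C_1\sigma$. Every step covering $y$ contains a point whose projection lies in $S_y(b)$. Given $M\ge2$ such steps, take such points $p'$ and $p''$ on the first and the last. The other $M-2$ steps lie between them, so by convexity

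$$(M-2)\sigma\Delta(y)\le q(p')-q(p'')\le d(p')^{\mathrm T}(p'-p'')\le C_1\sigma\operatorname{diam}S_y(b).$$

Here we used $d(p')\in V$. The number of $(j,\sigma)$-steps is consequently at most

$$\frac1\sigma\int_Y\Big[2\cdot\mathbf 1_{\{S_y(b)\ne\emptyset\}}+\frac{C_1\operatorname{diam}S_y(b)}{\Delta(y)}\Big]dy.$$

This expression does not depend on the run. By Lemma 3, its integral over $b\in K$ is at most

$$C+C\int_Y\frac{\sigma\,dy}{\Delta(y)}\le C+2C\int_Y\int_{\sigma/2}^{\sigma}\frac{ds\,dy}{f_j'(y+s)-f_j'(y)}.$$

The intervals $(\sigma/2,\sigma)$ of different groups are disjoint and lie above $\eta\varepsilon/8$. Summing over the groups and the coupling columns, and using (10), gives (8) with $\kappa=\eta/8$. □

**Corollary 1.** *In the setting of Proposition 1:*

(a) *If $1/f_j''$ is integrable on bounded subsets of $D_j$ for every coupling column, then $\int_KN(\varepsilon,b)\,db=O(\log(1/\varepsilon))$.*

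(b) *If each coupling cost is $|y|^\gamma$ plus a convex function, then $\int_KN(\varepsilon,b)\,db$ is $O(\log(1/\varepsilon))$ for $1<\gamma<3$, $O(\log^2(1/\varepsilon))$ for $\gamma=3$, and $O(\varepsilon^{3-\gamma})$ for $\gamma>3$.*

**Proof.** We have $f_j'(y+s)-f_j'(y)\ge\int_y^{y+s}f_j''$. The Cauchy–Schwarz inequality then gives

$$\frac1{f_j'(y+s)-f_j'(y)}\le\frac1{s^2}\int_y^{y+s}\frac1{f_j''}.$$

Integration in $y$ yields at most $s^{-1}\int_{I_j}1/f_j''$, and integration in $s$ proves (a). This also covers $\gamma<3$ in (b). For $\gamma\ge3$, insert into (3) the bound

$$f_j'(y+s)-f_j'(y)\ge cs(|y|+s)^{\gamma-2}.\qquad\square$$

To see the effect of averaging, take the constraints

$$x_1+x_2=b_1,\qquad x_1=b_2,\tag{11}$$

with $f_1(y)=y^2/2$ and $f_2(y)=y^2/2+|y|$. Let $u=b_1-b_2$ be small and positive. Start at $p=0$ and relax rows $2,1,2,1,\dots$ exactly. While $p_1\le1$ we have $x_2=0$, each step leaves a residual of norm $u$, and each step on row 1 raises $p_1$ by $u$. Thus $N(u/3,b)\ge\lfloor1/u\rfloor$.

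The worst case over $b$ is therefore at least of order $1/\varepsilon$, although the average is logarithmic. Moreover, a pointwise bound $N(\varepsilon,b)\le C(b)\log(1/\varepsilon)$ forces $C(b)\ge c/(u\log(1/u))$, which is not integrable near $u=0$.

We turn to statements that hold for almost every $b$.

**Lemma 4.** *Suppose that $f_j''>0$ almost everywhere in $D_j$ for every $j$. Then, for almost every $b\in\Omega$, the function $q$ has a unique minimizer $p^*$ in $V$, and $\nabla G$ has at $p^*$ a derivative that is positive definite on $V$.*

**Proof.** We first recall the classical reason why $h_j$ is locally absolutely continuous. The measure $dh_j$ is the image under $f_j'$ of Lebesgue measure on $D_j$. The integral of $f_j''$ over the preimage of an open interval is at most the length of that interval. Since $f_j''>0$ almost everywhere, preimages of null sets are null, as required.

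Use orthonormal coordinates in $V$, and let $B$ range over the sets of columns that form a basis of $V$. Put $h_j'=0$ where no finite derivative exists. By the Cauchy–Binet formula,

$$J(p):=\det\sum_jh_j'(E_j^{\mathrm T}p)E_jE_j^{\mathrm T}=\sum_B(\det E_B)^2\prod_{j\in B}h_j'(E_j^{\mathrm T}p).$$

Each term is locally integrable, as the change of variables $t=E_B^{\mathrm T}p$ shows.

For a cube $Q\subset V$, the set $\nabla G(Q)$ lies in the sum of the segments $E_jh_j(E_j^{\mathrm T}Q)$. The volume of a sum of segments is the sum of the volumes of the parallelepipeds spanned by its bases [10]. Hence

$$\operatorname{vol}\nabla G(Q)\le\sum_B|\det E_B|\prod_{j\in B}\int_{E_j^{\mathrm T}Q}h_j'\le\int_{Q'}J,$$

where $Q'$ is a concentric enlargement of $Q$ by a factor depending only on $E$. Now cover a compact set $Z$ by the cubes of a grid that meet it. The enlarged cubes have bounded overlap, and letting the mesh tend to zero gives

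$$\operatorname{vol}\nabla G(Z)\le C\int_ZJ.\tag{12}$$

The minimizers of $q$ in $V$ form the set $\partial v(b)$. The function $v$ is differentiable almost everywhere in $\Omega$, and $\nabla v$ is continuous on the set where it exists [9, Theorem 25.5].

Let $Z_0$ consist of the $p\in V$ for which $J(p)=0$ or some $h_j$ is not differentiable at $E_j^{\mathrm T}p$. Then $\int_{Z_0}J=0$. If the set $\{b:\nabla v(b)\in Z_0\}$ had positive volume, it would contain a compact set $K_0$ of positive volume. The set $Z=\nabla v(K_0)\subset Z_0$ would be compact with $\nabla G(Z)=K_0$, contradicting (12). □

**Proposition 2.** *Under Assumptions A, B and C, suppose that $f_j''>0$ almost everywhere in $D_j$ for every $j$. Then for almost every feasible $b$ there is a $\lambda<1$ such that every run satisfies*

$$|x^r-x^*|=O(\lambda^r),\qquad|p^r-p^\infty|=O(\lambda^r),$$

*where $p^\infty$ is an optimal price vector that may depend on the run.*

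**Proof.** Take $b$ as in Lemma 4. Put $z=\pi p-p^*$ and $\Gamma=q(p)-q(p^*)$. For a matrix $H$ that is positive definite on $V$,

$$d=Hz+o(|z|),\qquad\Gamma=\tfrac12z^{\mathrm T}Hz+o(|z|^2).$$

By (4), (5) and the uniqueness of $p^*$, we have $z^r\to0$.

Consider a sufficiently late sweep that starts with $|z|=s>0$. At its start $\Gamma\le Cs^2$ and $\|d\|\ge cs$. Since $\Gamma$ does not increase, $|z|\le Cs$ from then on. The row with the largest initial residual is selected during the sweep, so (6) shows that some step of the sweep has $|\beta|\ge cs/(LT)$.

On the first part of that step, $d_i/\beta$ falls from $1$ to $(1+\delta)/2$. The corresponding change in $Hz$ has norm at least $(1-\delta)|\beta|/2-o(s)$. Thus $p_i$ moves by at least $cs$ while $|d_i|\ge|\beta|/2$, and $\Gamma$ falls by at least $cs^2$.

Every sufficiently late sweep therefore reduces $\Gamma$ by a fixed factor, and $z^r\to0$ geometrically. Lemma 2 gives the assertion for $x^r$. A step changes one coordinate of $p$, and $E$ has no zero row, so $|p^{r+1}-p^r|\le C|z^{r+1}-z^r|$. This gives the assertion for $p^r$. □

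## 4. Lower bounds

We first show that the integral (3) is needed for every cost function, even with exact steps and a fixed start.

**Proposition 3.** *Let $f_1$ satisfy Assumptions A and B, and let $I\subset D_1$ be a compact interval of length $\ell>0$. Take the constraints (11), $f_2(y)=y^2/2$ and $P=\{0\}$. There is a compact $K\subset\Omega$ such that*

$$\int_KN(\varepsilon,b)\,db\ge W_1(\varepsilon,I)\qquad\text{for }0<\varepsilon\le1/2.$$

**Proof.** Let

$$K=\{b:b_2\in I,\ \ell+1\le b_1-b_2\le\ell+2\}.$$

For almost every $b\in K$, the function $f_1$ is differentiable at $y=b_2$. Relax rows $2,1,2,1,\dots$ exactly, and put $u=b_1-b_2-p_1$. Initially $u\ge\ell+1$ and $\|d\|\ge u/2>\varepsilon$.

A step on row 2 leaves $u$ unchanged and ends with $p_1+p_2=f_1'(y)$ and $d=(-u,0)$. The following step on row 1 replaces $u$ by the number $u'\in(0,u)$ for which

$$h_1(f_1'(y)+u-u')=y+u',$$

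and ends with $d=(0,u')$. By (2), whenever $s\ge u'$ and $y+s\in I$,

$$f_1'(y+s)-f_1'(y)\ge u-u'.$$

Hence the range $u'\le s\le u$ contributes at most one to

$$\int_{s\ge\varepsilon,\ y+s\in I}\frac{ds}{f_1'(y+s)-f_1'(y)}.$$

The residual exceeds $\varepsilon$ until $u\le\varepsilon$, so $N(\varepsilon,b)$ is at least this integral. Integration over $K$ completes the proof. □

The same slow motion occurs on any coupling column of a matrix of full row rank.

**Lemma 5.** *Let $E$ have full row rank and let column $j$ be coupling. Let $Q\subset\mathbb R^n$ be compact and convex. Suppose that, for each $k\ne j$, the difference quotients of $h_k$ lie between two positive constants on a neighborhood of $E_k^{\mathrm T}Q$. Then there are $\eta,\bar s\in(0,1]$ and $c,C>0$ with the following property.*

*For $p^*\in Q$, put $b=\nabla G(p^*)$, $y=x_j(p^*)$ and*

$$\omega(s)=f_j^+(y+s)-f_j^-(y-s).$$

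*Suppose that $0<s_0\le\bar s$, that $y\pm s_0\in D_j$, and that $\omega(s)\le\eta s$ for $0<s\le s_0$. Then there is a $p^0$ with $|p^0-p^*|\le1$ from which every exact run needs at least*

$$c\int_{C\varepsilon}^{cs_0}\frac{ds}{\omega(s)}\tag{13}$$

*iterations to reach $\|d\|\le\varepsilon$, whenever $C\varepsilon<cs_0$.*

**Proof.** The constants below are independent of $p^*$, $s_0$ and $\eta\le1$. We choose $\eta$ last. Put $z=p-p^*$, $\xi=x_j(p)-y$ and $\Gamma=q(p)-q(p^*)$. Let $S$ be the set of rows with $e_{ij}\ne0$ and $F$ the set of remaining rows.

We work in the ball $|z|\le s_0/|E_j|$. If $\bar s$ is small, the bounds on the difference quotients hold there, so $d-\xi E_j$ is a Lipschitz function of $z$ that vanishes at zero. By (2) and $\omega(s)\le s$, we also have $|\xi|\ge|E_j^{\mathrm T}z|$. Full row rank then gives $z^{\mathrm T}d\ge c|z|^2$. Consequently

$$c|z|^2\le\Gamma\le|z||d|,\qquad|z|\le C|d|.\tag{14}$$

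Apply the inequality $z^{\mathrm T}d\ge c|z|^2$ at the point obtained by setting $z_S=0$. Since $d_F$ is Lipschitz, this yields

$$|z|\le C_1\max\{|z_S|,|d_F|\},\qquad C_1\ge1.\tag{15}$$

A step on a row of $S$ ends with $d_i=0$, and hence with $|\xi|\le C|z|$. A step on a row of $F$ leaves $\xi$ and $z_S$ unchanged. By strong convexity along its coordinate, its length is at most $C$ times the square root of the decrease in $\Gamma$.

Because $S$ has at least two elements, we can choose $z^0$ supported on $S$, orthogonal to $E_j$, and of length $a_0=c_0s_0$. Then $\xi=0$ and $\Gamma\le Ca_0^2$ initially. For small $c_0$, convexity and (14) keep the whole run inside the ball.

Call an iterate an *anchor of size $s$* if $|z|\le C_1s$ and it is either $p^0$ or the result of a step on a row of $S$. At an anchor $|\xi|$ and $|d|$ are at most $Cs$. By (14) and the preceding observations, there is a constant $\Lambda$ such that

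$$\Gamma\le\Lambda^2s^2,\qquad|\xi|\le\Lambda s\tag{16}$$

from the anchor onward. If $\Lambda s\le s_0$, then by (2) each later step changes $z_S$ by at most $C\omega(\Lambda s)$. We take $c_0\le\min\{1,1/(4\Lambda)\}$.

Let $a_k=2^{-k}a_0$, and let $r_k$ be the first iteration with $|z_S|\le a_k$. It is finite by (4) and (14). We prove by induction that, for small $\eta$, we have $|z_S|\ge3a_k/4$ at iteration $r_k$, and an anchor of size $2a_k$ occurs no later than $r_k$. This holds for $k=0$.

Assume it for $k$. Each step after $r_k$ changes $z_S$ by at most

$$\mu_k=C\omega(2\Lambda a_k)\le C_2\eta a_k.$$

For small $\eta$ this gives $|z_S|\ge3a_{k+1}/4$ at $r_{k+1}$. It also gives

$$r_{k+1}-r_k\ge\frac{a_k}{4\mu_k}\ge M:=\Big\lfloor\frac1{4C_2\eta}\Big\rfloor.\tag{17}$$

During the last $M$ steps before $r_{k+1}$ we have $|z_S|\le a_k$. These steps contain $\lfloor M/T\rfloor$ disjoint sweeps. By (16), one of them lowers $\Gamma$ by at most $C\eta a_k^2$, so its total length is at most $C\sqrt\eta\,a_k$.

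Each coordinate of $d_F$ vanishes at some point of this sweep, and $d_F$ is Lipschitz. Thus $|d_F|\le a_k$ throughout the sweep if $\eta$ is small. By (15), a step of this sweep on a row of $S$ produces an anchor of size $a_k=2a_{k+1}$. This completes the induction.

By (14), $\|d\|>ca_k$ at every iteration before $r_{k+1}$. By (17) and the monotonicity of $\omega$,

$$r_{k+1}-r_k\ge c\int_{2\Lambda a_k}^{4\Lambda a_k}\frac{ds}{\omega(s)}.$$

Summing over the $k$ with $ca_k\ge\varepsilon$ gives (13). □

**Proposition 4.** *Under Assumptions A, B and C, let $E$ have full row rank and let column $j$ be coupling. In (a) and (b), let all costs other than $f_j$ be quadratic on $\mathbb R$.*

(a) *For almost every $b\in\Omega$ all runs have $x^r\to x^*$ geometrically if and only if $f_j''>0$ almost everywhere in $D_j$.*

(b) *Suppose that $f_j$ is real valued. Then $\int_KN(\varepsilon,b)\,db=O(\log(1/\varepsilon))$ for all compact $K\subset\Omega$ and $P$ if and only if $1/f_j''$ is locally integrable.*

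(c) *Suppose instead that every cost is $|y|^\gamma$ with $\gamma\ge3$, and that no other column is parallel to $E_j$. Then, for suitable $K$ and $P$, the integral $\int_KN(\varepsilon,b)\,db$ has exact order $\log^2(1/\varepsilon)$ if $\gamma=3$ and $\varepsilon^{3-\gamma}$ if $\gamma>3$.*

**Proof.** Sufficiency and the upper bounds follow from Proposition 2 and Corollary 1.

For the converses, choose a basis $B$ of columns containing $j$, and nondegenerate compact intervals $I_k\subset D_k$ for $k\in B$. By (2),

$$Q=\{p:x_k(p)\in I_k\text{ for all }k\in B\}$$

is a compact parallelepiped. The set $K=\nabla G(Q)$ is compact. It lies in $\Omega$ because the basic variables are interior to their domains. Let $P$ be the closed unit neighborhood of $Q$.

By Lemma 2, the map $b\mapsto(x_k^*)_{k\in B}$ is Lipschitz from $K$ onto $\prod_{k\in B}I_k$. Both sets lie in $\mathbb R^n$, so

$$\operatorname{vol}\{b\in K:x_j^*\in Y\}\ge c\operatorname{vol}Y\quad\text{for every Borel set }Y\subset I_j.\tag{18}$$

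In (a) and (b), Lemma 5 applies to $Q$. If $y=x_j^*$ and $f_j''(y)<\eta/2$, then $\omega(s)/s\to2f_j''(y)$, and the hypothesis of the lemma holds for some $s_0$. There is therefore a run whose iteration count $r(\varepsilon)$ satisfies

$$\liminf_{\varepsilon\to0}\frac{r(\varepsilon)}{\log(1/\varepsilon)}\ge\frac c{f_j''(y)},\tag{19}$$

where $c/0=\infty$. If $f_j''$ vanishes on a set of positive measure, choose $I_j$ to meet that set in positive measure. Then (18) and (19) prove (a).

If $1/f_j''$ is not locally integrable, choose $I_j$ so that its integral there diverges. The integral still diverges over the part where $f_j''<\eta/2$. Then (18), (19) and Fatou's lemma prove (b).

For (c), choose $\hat p$ with $E_j^{\mathrm T}\hat p=0$ and $E_k^{\mathrm T}\hat p\ne0$ for all $k\ne j$. Take the $I_k$ to be short intervals centered at $x_k(\hat p)$, so that Lemma 5 applies to $Q$. For $|y|$ and $s$ below a small fixed $s_0$,

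$$\omega(s)\le Cs(|y|+s)^{\gamma-2}\le\eta s.$$

From (13) and (18) we obtain

$$\int_KN(\varepsilon,b)\,db\ge c\int_0^{s_0}\int_{C\varepsilon}^{cs_0}\frac{ds\,dy}{s(y+s)^{\gamma-2}},$$

which has the stated order. □

Part (a) shows that smoothness cannot replace the condition on $f_j''$. An infinitely differentiable, strictly convex cost can have a second derivative that vanishes on a Cantor set of positive measure. Geometric convergence then fails for a set of right hand sides of positive volume.

Our lower bounds treat one degenerate cost at a time. We have not determined whether (8) has a matching lower bound for every matrix of full row rank when several costs degenerate together.
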